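\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\bt}{{\mathbf t}}
\newcommand{\ii}{{\rm i}}
\newcommand{\Op}{{\rm O}}
\newcommand{\Fo}{{\mathcal F}}
\newcommand{\Sc}{{\mathcal S}}
\newcommand{\MMD}{{\rm MMD}}
\newcommand{\col}{{\rm col}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Why do a few local moments suffice for MMD?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Takhanov showed that the Maximum Mean Discrepancy of a kernel defined by a pseudo-differential operator is close to a comparison of $r$ local moments. If the symbol has singular values $\sigma_i$ and uniformly bounded right singular vectors, his error bound is a multiple of $\sum_{i>r}\sigma_i$. We derive this result from the Cauchy--Schwarz inequality and the Pythagorean theorem, applied to the columns of the symbol. The argument gives the smaller error $(\sum_{i>r}\sigma_i^2)^{1/2}$, does not require $\sum_i\sigma_i<\infty$, and also yields the Hilbert--Schmidt version. We verify that the approximation can be chosen to be a smooth symbol of rank exactly $r$.

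Working with columns also gives an explicit proof that these kernels approximate every continuous Mercer kernel on a compact set. It uses neither Mercer's theorem nor square roots of elliptic operators.
\end{abstract}

\section{Introduction}
Fitting a generative model to data requires a distance between probability distributions. A common choice is the Maximum Mean Discrepancy (MMD) of a Mercer kernel $K$~\cite{Gretton,Li}, given on densities by
\begin{equation}\label{mmd}
\MMD_K(u,v)^2=\iint K(\y,\z)\,(u-v)(\y)\,(u-v)(\z)\,d\y\,d\z .
\end{equation}
This formula does not show which features of $u$ and $v$ are compared. To identify them, Takhanov~\cite{Takhanov} considered kernels defined by a pseudo-differential operator (PDO) $F(\x,D)$. These kernels are dense among continuous Mercer kernels on compact sets, and for a symbol $F$ of rank $r$ the distance aggregates $r$ local moments.

The main result of~\cite[Section~6]{Takhanov} bounds the error $d_K(r)$ of replacing a symbol by one of rank $r$, measured in an $L_2\to L_\infty$ operator norm. Let $F$ be square integrable, with summable singular values $\sigma_i$ and right singular vectors bounded by $C_F$. Then
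\begin{equation}\label{old}
d_K(r)\le C_F\sum_{i>r}\sigma_i .
\end{equation}
The proof in~\cite{Takhanov} estimates the operator of each rank-one term and sums the resulting series in a Banach space of operators. A companion bound in the Hilbert--Schmidt norm rests on a computation of the Schwartz kernel of $F(\x,D)F(\x,D)^\dag$. The density statement rests on Seeley's theory of powers of elliptic operators~\cite{Seeley}. We are not aware of later proofs of these results.

We obtain all three from one observation. The operator $F(\x,D)$ is the Fourier transform followed by the integral operator with kernel $e^{\ii\x^T\y}F(\x,\y)$, and the phase does not change the $L_2$ norm of a column $F(\cdot,\y)$. So it is enough to measure the approximation error in each column. There the terms of the Singular Value Decomposition (SVD) are orthogonal, which gives
\[
d_K(r)\le C_F\Big(\sum_{i>r}\sigma_i^2\Big)^{1/2}
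\]
and hence~\eqref{old}. The whole proof consists of Propositions~\ref{norms} and~\ref{main}, which use no other proposition. It includes a point left unchecked in~\cite{Takhanov}: the definition of $d_K(r)$ requires a smooth symbol, whereas the SVD supplies only $L_2$ functions. For density, we cancel the phase and write the desired features directly into the columns.

The Hilbert space ideas are standard. The closest precedents concern Mercer expansions $\sum_i\lambda_i\varphi_i(\y)\varphi_i(\z)$. Santin and Schaback~\cite{Santin} express the squared pointwise error of a projection as the tail of a sum of squares. Vakili, Khezeli and Picheny~\cite{Vakili}, among others, bound the remainder by $\sup_i\|\varphi_i\|_\infty^2\sum_{i>r}\lambda_i$. Our estimate~\eqref{pyth} is this calculation, carried out for the symbol. Takhanov~\cite{Speed} later bounded Mercer remainders using smoothness in place of bounded eigenfunctions. Formula~\eqref{gram} has the form of the covariance of Priestley's oscillatory processes~\cite{Priestley}, and the Hilbert--Schmidt identity in Proposition~\ref{norms} is classical~\cite[Chapter~2]{Folland}. Our contribution is the reduction of the results of~\cite{Takhanov} to such elementary facts.

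\section{Preliminaries}
We write $L_2=L_2(\R^n)$, with norm $\|\cdot\|$ and inner product $\langle f,g\rangle=\int f^*g$. The Schwartz space is $\Sc$, and a \emph{test function} is a smooth function with compact support. We put $\Op_Fw(\x)=\int F(\x,\y)w(\y)\,d\y$. The Fourier transform $\hat u=\Fo u$ is normalized by $\Fo^{-1}w(\x)=\int e^{\ii\x^T\y}w(\y)\,d\y$. By Plancherel's theorem,
\begin{equation}\label{planch}
U=\kappa\Fo^{-1}\text{ is unitary and }\Fo\Fo^\dag=\kappa^2I,\qquad\text{where }\kappa=(2\pi)^{-n/2}<1 .
\end{equation}
With the unitary normalization of $\Fo$, the bounds on $d_K$ and $d_K^0$ below hold with $\kappa=1$. We allow complex Hermitian kernels in~\eqref{mmd}, where only their real part contributes.

\subsection{Singular value decomposition}
We use the following textbook facts~\cite[Sections VI.5--VI.6]{Reed}. If $F\in L_2(\R^{2n})$, then $\|\Op_F\|_{\rm HS}=\|F\|_{L_2(\R^{2n})}$. There are finite or countable orthonormal systems $\{f_i\},\{g_i\}\subset L_2$ and positive numbers $\sigma_1\ge\sigma_2\ge\cdots$ such that $\Op_Fg_i=\sigma_if_i$ and $\Op_F^\dag f_i=\sigma_ig_i$. The truncations
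\begin{equation}\label{svd}
F_r(\x,\y)=\sum_{i\le r}\sigma_if_i(\x)g_i(\y)^*=\sum_{i\le r}f_i(\x)\,\langle f_i,F(\cdot,\y)\rangle
\end{equation}
converge to $F$ in $L_2(\R^{2n})$, and
\[
\|F-F_r\|_{L_2(\R^{2n})}=\tau_r:=\Big(\sum_{i>r}\sigma_i^2\Big)^{1/2}.
\]
All sums run over the indices that exist.

The \emph{rank} of a function $G(\x,\y)$ is the dimension of the range of $\Op_G^\dag$. Equivalently, it is the least number of terms in a representation $G=\sum_ia_i(\x)b_i(\y)$. A representation is shortest exactly when both families $\{a_i\}$ and $\{b_i\}$ are linearly independent.

\subsection{Symbols and their operators}
As in~\cite{Takhanov}, a smooth function $F$ on $\R^n\times\R^n$ is a \emph{symbol} of class $S^m_{1,0}$ if, for every compact $\Omega$ and all multi-indices $\alpha,\beta$,
\begin{equation}\label{symbol}
|\partial_\x^\beta\partial_\y^\alpha F(\x,\y)|\le C_{\Omega,\alpha,\beta}(1+|\y|)^{m-|\alpha|},\qquad \x\in\Omega,\ \y\in\R^n .
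\end{equation}
Its PDO is $F(\x,D)u(\x)=\int e^{\ii\x^T\y}F(\x,\y)\hat u(\y)\,d\y$. In other words,
\begin{equation}\label{factor}
F(\x,D)=\Op_{\widetilde F}\,\Fo,\qquad\text{where }\widetilde F(\x,\y)=e^{\ii\x^T\y}F(\x,\y).
\end{equation}
We use~\eqref{factor} for nonsmooth $F$ as well. The functions $F(\cdot,\y)$ are the \emph{columns} of $F$, and we set
\[
\|F\|_\col=\esssup_{\y}\|F(\cdot,\y)\| .
\]

\section{Kernels defined by PDOs}
\begin{definition}[\cite{Takhanov}]
A Mercer kernel $K$ is \emph{PDO-based} if there is a symbol $F$ such that
\begin{equation}\label{based}
\langle F(\x,D)u,F(\x,D)v\rangle=\iint\hat u(\y)^*K(\y,\z)\hat v(\z)\,d\y\,d\z\qquad\text{for all }u,v\in\Sc .
\end{equation}
The set of such symbols is denoted by ${\rm Sym}(K)$.
\end{definition}

In~\cite{Takhanov} this equality is written up to a constant factor, which we fix to be $1$. Our bounds on $d_K$ and $d_K^0$ do not depend on that choice.

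Suppose that $\|F(\cdot,\y)\|$ is bounded almost everywhere by a polynomial. Then $F(\x,D)u=\int\hat u(\y)\widetilde F(\cdot,\y)\,d\y$ is an absolutely convergent integral with values in $L_2$. Taking the inner product of two such integrals shows that~\eqref{based} holds for the kernel
\begin{equation}\label{gram}
K^F(\y,\z)=\langle\widetilde F(\cdot,\y),\widetilde F(\cdot,\z)\rangle .
\end{equation}
Since~\eqref{based} determines $K$ almost everywhere, the columns of $\widetilde F$ are a feature map for $K$.

\subsection{Universality by an explicit symbol}
Formula~\eqref{gram} tells us how to build a symbol from given features.

\begin{proposition}\label{build}
Let $\{e_k\}\subset\Sc$ be a finite or countable family such that $\sum_k|e_k(\y)|^2$ is bounded by a polynomial. Then $K(\y,\z)=\sum_ke_k(\y)^*e_k(\z)$ is PDO-based.
\end{proposition}
\begin{proof}
Let $\phi$ be a test function supported in $(0,1)^n$ with $\|\phi\|=1$, and let $\phi_k$ be distinct integer translates of it. Put
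\begin{equation}\label{explicit}
F(\x,\y)=e^{-\ii\x^T\y}\sum_k\phi_k(\x)e_k(\y).
\end{equation}
For $\x$ in a compact set only finitely many terms occur, and each is a Schwartz function on $\R^{2n}$. Hence $F\in S^m_{1,0}$ for every $m$. The $\phi_k$ are orthonormal and $\widetilde F(\cdot,\y)=\sum_ke_k(\y)\phi_k$, so~\eqref{gram} applies and gives $K^F=K$.
\end{proof}

\begin{proposition}\label{universal}
Let $K$ be a real continuous Mercer kernel on a compact set $\Omega\subset\R^n$, and let $\eta>0$. There is a real PDO-based kernel $K'$, whose symbol is a test function, such that $|K-K'|\le\eta$ on $\Omega\times\Omega$.
\end{proposition}
\begin{proof}
Choose $\delta>0$ so that $K$ changes by at most $\eta$ when each argument moves by less than $\delta$. Cover $\Omega$ by finitely many open balls of radius $\delta$ with centres $\bt_a\in\Omega$. Take test functions $\psi_a\ge0$ supported in these balls with $\sum_a\psi_a=1$ on $\Omega$, and put
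\[
K'(\y,\z)=\sum_{a,b}K(\bt_a,\bt_b)\psi_a(\y)\psi_b(\z).
\]
For $\y,\z\in\Omega$ this is an average of numbers within $\eta$ of $K(\y,\z)$. Write the positive semidefinite matrix $[K(\bt_a,\bt_b)]$ as $A^TA$ with $A$ real, and apply Proposition~\ref{build} to the finitely many test functions $e_k=\sum_aA_{ka}\psi_a$.
\end{proof}

The kernels for which~\cite{Takhanov} invokes Seeley's theorem are also covered, with no condition on the leading coefficients.

\begin{corollary}\label{gauss}
For $\epsilon>0$ and arbitrary polynomials $p_1,\dots,p_N$, the kernel
\[
K(\y,\z)=e^{-\epsilon^2|\y-\z|^2}\sum_{j=1}^Np_j(\y)^*p_j(\z)
\]
is PDO-based.
\end{corollary}
\begin{proof}
Expand $e^{2\epsilon^2\y^T\z}$ in its power series, as in the usual description of Gaussian features~\cite{Steinwart}. This gives $K(\y,\z)=\sum_{j,\alpha}e_{j,\alpha}(\y)^*e_{j,\alpha}(\z)$ with
\[
e_{j,\alpha}(\y)=\big((2\epsilon^2)^{|\alpha|}/\alpha!\big)^{1/2}\,\y^\alpha p_j(\y)\,e^{-\epsilon^2|\y|^2}\in\Sc .
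\]
Since $K(\y,\y)$ is a polynomial, Proposition~\ref{build} applies.
\end{proof}

\begin{remark}
For infinite families we used that the estimates~\eqref{symbol} are local in $\x$. The symbol~\eqref{explicit} is not elliptic, and the definition does not ask for this. In Corollary~\ref{gauss} one can also arrange that $F(\x,D)$ maps $\Sc$ to $\Sc$, by taking $\phi_{j,\alpha}(\x)=\phi(\x-N\alpha-(j,\dots,j))$. Indeed, $F(\x,D)u=\sum\phi_{j,\alpha}\int e_{j,\alpha}\hat u$. For every integer $q\ge1$, the sum $\sum_\alpha|\alpha|^{2q}|e_{j,\alpha}(\y)|^2$ is $|p_j(\y)|^2$ times a moment of the Poisson law with mean $2\epsilon^2|\y|^2$, hence a polynomial. So the coefficients $\int e_{j,\alpha}\hat u$ are $O(|\alpha|^{-q})$ for every $q$.
\end{remark}

\section{Local-moment interpretation of MMD}
Let $u,v$ be probability densities and let $\|F\|_\col<\infty$. Substituting~\eqref{gram} into~\eqref{mmd} gives the usual mean embedding formula~\cite{Gretton},
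\begin{equation}\label{mean}
\MMD_{K^F}(u,v)=\Big\|\int\widetilde F(\cdot,\y)\,(u-v)(\y)\,d\y\Big\| .
\end{equation}

\begin{proposition}\label{stable}
If $\|F\|_\col$ and $\|G\|_\col$ are finite, then
\[
|\MMD_{K^F}(u,v)-\MMD_{K^G}(u,v)|\le2\|F-G\|_\col .
\]
\end{proposition}
\begin{proof}
By~\eqref{mean} and the triangle inequality, the left side is at most $\int\|(F-G)(\cdot,\y)\|\,|u-v|(\y)\,d\y$. It remains to use $\int|u-v|\le2$.
\end{proof}

\subsection{Symbols of finite rank}
Let $G=\sum_{i\le r}a_i(\x)b_i(\y)$ with $a_i\in L_2$ and $b_i$ bounded. The Fourier transform of $\widetilde G(\cdot,\y)$ is $\sum_ib_i(\y)\hat a_i(\cdot-\y)$. Hence~\eqref{mean} and~\eqref{planch} give
\begin{equation}\label{moments}
\begin{gathered}
\MMD_{K^G}(u,v)=\kappa^{-1}\Big\|\sum_{i\le r}\big(M_i(\cdot,u)-M_i(\cdot,v)\big)\Big\|,\\
M_i(\bt,u)={\mathbb E}_{Y\sim u}\big[b_i(Y)\,\hat a_i(\bt-Y)\big].
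\end{gathered}
\end{equation}
Here $M_i(\bt,u)$ is the moment of the feature $b_i$ taken through the window $\hat a_i$, in general complex, placed at $\bt$. If $\hat a_i$ is the density of an independent noise $\xi$, then $M_i(\bt,u)$ is the conditional moment ${\mathbb E}[b_i(Y)\mid Y+\xi=\bt]$ considered in~\cite{Takhanov}, multiplied by the density of $Y+\xi$ at $\bt$. In this sense a symbol of rank $r$ compares $r$ local moments.

\section{Two norms on PDOs}
Following~\cite{Takhanov}, we measure a function $H(\x,\y)$ through the operator
\[
H(D,\x)=\Fo\,H(\x,D)^\dag\,\Fo^{-1},
\]
which is additive in $H$. We write $\|\cdot\|_{2,\infty}$ for the operator norm from $L_2$ to $L_\infty$.

\begin{proposition}\label{norms}
For every $H\in L_2(\R^{2n})$,
\[
\|H(D,\x)\|_{2,\infty}\le\kappa\|H\|_\col,\qquad\|H(D,\x)\|_{\rm HS}=\kappa\|H\|_{L_2(\R^{2n})} .
\]
\end{proposition}
\begin{proof}
By~\eqref{factor} and~\eqref{planch}, $H(D,\x)=\Fo\Fo^\dag\Op_{\widetilde H}^\dag\Fo^{-1}=\kappa\,\Op_{\widetilde H}^\dag U$. Since $U$ is unitary and $|\widetilde H|=|H|$, this proves the second claim. The first is the Cauchy--Schwarz inequality: for almost every $\y$,
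\[
|H(D,\x)h(\y)|=\kappa\,|\langle\widetilde H(\cdot,\y),Uh\rangle|\le\kappa\,\|H(\cdot,\y)\|\,\|h\| .\qedhere
\]
\end{proof}

\section{Bounds on the intrinsic dimensionality}
For a PDO-based kernel $K$ and an integer $r\ge0$, the approximation error of~\cite{Takhanov} is
\[
d_K(r)=\inf\big\{\|F(D,\x)-G(D,\x)\|_{2,\infty}:\ F\in{\rm Sym}(K),\ G\text{ is a symbol of rank }r\big\}.
\]
The same infimum with the Hilbert--Schmidt norm is denoted by $d^0_K(r)$. We now prove the main result.

\begin{proposition}\label{main}
Let $F\in{\rm Sym}(K)\cap L_2(\R^{2n})$ have the SVD~\eqref{svd}, and suppose that $B=\sup_i\|g_i\|_\infty$ is finite. Then for every $r\ge0$,
\[
d_K(r)\le\kappa B\Big(\sum_{i>r}\sigma_i^2\Big)^{1/2}.
\]
The same bound holds for $\|F(D,\x)-F_r(D,\x)\|_{2,\infty}$.
\end{proposition}

The constant $C_F$ of~\cite{Takhanov} is the supremum of $\|g\|_\infty/\|g\|$ over all eigenvectors $g$ of $\Op_F^\dag\Op_F$, so $B\le C_F$. Also $\kappa\le1$ and $\tau_r\le\sum_{i>r}\sigma_i$. Thus Proposition~\ref{main} contains~\eqref{old}.

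\begin{proof}
\emph{The estimate.} Since the $f_i$ are orthonormal, for $N>r$ and almost every $\y$,
\begin{equation}\label{pyth}
\|(F_N-F_r)(\cdot,\y)\|^2=\sum_{r<i\le N}\sigma_i^2|g_i(\y)|^2\le B^2\tau_r^2 .
\end{equation}
As $F_N\to F$ in $L_2(\R^{2n})$, along a subsequence $F_N(\cdot,\y)\to F(\cdot,\y)$ in $L_2$ for almost every $\y$. Therefore
\begin{equation}\label{tail}
\|F-F_r\|_\col\le B\tau_r ,
\end{equation}
and Proposition~\ref{norms} gives the bound for $F_r$.

\emph{Replacing $F_r$ by a symbol of rank $r$.} Let $F\in S^m_{1,0}$ and $\varepsilon>0$. In~\eqref{svd}, replace each $f_i$ by a test function $\phi_i$ with $\|\phi_i\|=1$ and $\|\phi_i-f_i\|\le\varepsilon$:
\[
G(\x,\y)=\sum_{i\le r}\phi_i(\x)\int\phi_i(\bt)^*F(\bt,\y)\,d\bt .
\]
The integrals are over compact sets, so differentiating under them and using~\eqref{symbol} gives $G\in S^m_{1,0}$. Each $f_i$ was replaced in two places, so for almost every $\y$,
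\begin{equation}\label{smooth}
\|(G-F_r)(\cdot,\y)\|\le2r\varepsilon\,\|F(\cdot,\y)\| .
\end{equation}
By~\eqref{tail} with $r=0$, we have $\|F\|_\col\le B\tau_0$. Hence $\|F-G\|_\col\le B\tau_r+2r\varepsilon B\tau_0$.

If $G$ has rank $s<r$, take a shortest representation $G=\sum_{i\le s}a_i(\x)b_i(\y)$ and extend both families by test functions to linearly independent families of size $r$. Adding $\delta\sum_{s<i\le r}a_i(\x)b_i(\y)$ with small $\delta>0$ gives a symbol of rank exactly $r$, arbitrarily close to $G$ in $\|\cdot\|_\col$ and in $L_2(\R^{2n})$. Now apply Proposition~\ref{norms} and let $\delta$ and then $\varepsilon$ tend to $0$.
\end{proof}

The Hilbert--Schmidt bound needs no assumption on the singular vectors.

\begin{proposition}\label{hs}
If $F\in{\rm Sym}(K)\cap L_2(\R^{2n})$, then $d^0_K(r)\le\kappa\big(\sum_{i>r}\sigma_i^2\big)^{1/2}$.
\end{proposition}
\begin{proof}
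Take the same $G$. Squaring~\eqref{smooth} and integrating over $\y$ gives $\|G-F_r\|_{L_2(\R^{2n})}\le2r\varepsilon\tau_0$, so $\|F-G\|_{L_2(\R^{2n})}\le\tau_r+2r\varepsilon\tau_0$. Adjust the rank as before, apply Proposition~\ref{norms} and let $\varepsilon\to0$.
\end{proof}

\begin{corollary}
Under the assumptions of Proposition~\ref{main}, all probability densities $u,v$ satisfy
\[
|\MMD_K(u,v)-\MMD_{K^{F_r}}(u,v)|\le2B\Big(\sum_{i>r}\sigma_i^2\Big)^{1/2},
\]
and $\MMD_{K^{F_r}}$ is the comparison~\eqref{moments} of at most $r$ local moments, with $a_i=f_i$ and $b_i=\sigma_ig_i^*$.
\end{corollary}
\begin{proof}
Combine~\eqref{tail} with Proposition~\ref{stable}.
\end{proof}

For example, if $\sigma_i=O(i^{-s})$ with $s>1/2$, then $r$ local moments determine MMD up to an error $O(r^{1/2-s})$. The bound~\eqref{old} gives $O(r^{1-s})$ and requires $s>1$.

\begin{remark}
The last proposition of~\cite{Takhanov} concerns finite-rank perturbations. Let $P+F\in{\rm Sym}(K)$, where $P$ is a symbol of rank $d$ and $F$ is a square integrable symbol. For $r\ge d$, approximate $F$ as above with rank $r-d$, add $P$ and adjust the rank. This gives $d_K^0(r)\le\kappa\tau_{r-d}$, and also $d_K(r)\le\kappa B\tau_{r-d}$ if $B<\infty$.

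That proposition is printed for $d_K$ with no boundedness assumption. Presumably $d^0_K$ is meant, since the printed version fails for $r=d=0$. To see this, take real test functions $e_k$ supported in $(k,k+1)^n$ with $\|e_k\|_\infty=k$ and $\|e_k\|\le2^{-k}$. The symbol~\eqref{explicit} is then square integrable, and its kernel $K$ is continuous and unbounded on the diagonal. For any $F'\in{\rm Sym}(K)$ and any test function $w$ that is a probability density, duality and~\eqref{based} give $\kappa\langle w,\Op_Kw\rangle^{1/2}\le\|F'(D,\x)\|_{2,\infty}$. Concentrating $w$ at points where $K(\y,\y)$ is large shows that $d_K(0)=\infty$.
\end{remark}

\end{document}
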